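# Polynomial-Time Joint Inference for Many Treatment–Covariate Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For randomized studies with more covariates than patients, Jeng, Lu and Peng proved asymptotic normality for a fixed number of sparse contrasts of the treatment–covariate interactions. They allowed a misspecified baseline but required a sparse precision matrix. We treat a growing number $q$ of arbitrary orthonormal contrasts without precision sparsity. We assume a known constant propensity, well-conditioned sub-Gaussian covariates, and six moments for the noise and baseline error, and we split the sample.

Let there be $s$ nonzero interactions among $p$. A semidefinite program of polynomial size gives an estimator that is jointly normal over convex sets when $s\log p\,(1+q/\log p)^{1/4}=o(\sqrt n)$ and $q=o(n^{2/7})$. Earlier group de-biasing bounds have exponent $1/2$ in place of $1/4$. The same program gives asymptotically exact confidence balls and tests for every diverging $q\le p$ when $s\log p=O(\sqrt n)$.

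Under the bipartite planted clique conjecture, polynomial-time methods of the same accuracy cannot relax either sparsity condition by a power of $n$. This lower bound covers $q=n^{\zeta}\le s^2$ with $0<\zeta<1$, when $p$ is a sufficiently large power of $n$.

**MSC subject classifications:** Primary 62J07, 62F25; secondary 68Q17, 62P10.

**Keywords and phrases:** A-learning, De-sparsified Lasso, Model Misspecification, Planted Clique, Semidefinite Programming.

## 1. Introduction

A personalized treatment rule depends on the covariates only through their interactions with treatment. A-learning models these interactions and leaves the rest of the outcome regression unspecified [17, 14, 18]. Many clinical questions concern a large set of interactions, such as those of all genes in a pathway.

We consider independent, identically distributed patients satisfying

$$Y_i=\mu(x_i)+A_i\,x_i^T\beta_0+\epsilon_i. \tag{1}$$

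Here $x_i\in\mathbb R^p$ includes an intercept and $\mu$ is unknown. The treatment $A_i\in\{0,1\}$ is assigned independently of $x_i$ with a known, fixed probability $\pi\in(0,1)$. The target is $H\beta_0$ for a given $q\times p$ matrix $H$.

Jeng, Lu and Peng [13, Theorem 2.4] adapted the de-sparsified Lasso [25, 20] to this model. Their normal limit requires $k=s\log p=o(\sqrt n)$, where $s$ is the sparsity of $\beta_0$. It also requires fixed $q$ and boundedly many nonzero entries per row of $H$ and of the precision matrix. For one contrast in a linear model, optimized weights remove the row conditions [12, 6], and the square-root sparsity order is necessary [7].

For growing $q$, the difficulty is that small coordinate biases accumulate. The table compares sufficient sample sizes under ordinary sparsity. Its first two rows concern linear models with Gaussian errors.

| Method | Standardized bias vanishes in $\ell_2$ | Quadratic statistic is calibrated |
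|---|---|---|
| van de Geer and Stucky [21] | $n\gg k^2q$ | $n\gg k^2\sqrt q$ |
| Mitra and Zhang [16], singleton groups | $n\gg k^2(1+q/\log p)$ | $n\gg k^2(1+q/\log p)$ |
| This paper, polynomial size | $n\gg k^2\sqrt{1+q/\log p}+kq$ | $n\gg k^2/\sqrt{\min(q,\log p)}$ |

Among other methods for large groups, [26] uses the maximum norm, and the test of [11] is conservative. The quadratic score tests of [24] have exact limits under $s\log^{3/2}p=o(\sqrt n)$. They also need either a restriction on the correlation between tested and nuisance covariates, or a known or accurately estimated regression of the former on the latter. Computational barriers for a single general contrast are studied in [23].

We obtain the last row by optimizing the de-biasing weights jointly with the kernel of a quadratic statistic. We then show, conditionally on a conjecture of [5], that the resulting exponents are optimal in polynomial time in the range stated in the abstract.

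Several ingredients are borrowed. Choosing weights by constrained variance minimization comes from [25, 12], and deleting the diagonal of a quadratic statistic comes from [1]. Our matrix constraint is modeled on the semidefinite certificate for sparse eigenvalues [8]. The lower bound follows the approach of [4, 10] and uses the Gaussianization of [15].

## 2. Method and Theory

### 2.1. The A-learning residual

Unmarked vector norms are Euclidean, and $c,C$ denote positive constants. We normalize the contrasts so that $HH^T=I_q$. All limits hold along any sequence of laws satisfying the conditions below with fixed constants.

Put $\mu_\pi(x)=\mu(x)+\pi x^T\beta_0$, and let $\hat\mu$ be a working version of it. On a pilot sample of $m$ patients, compute

$$\hat\beta\in\arg\min_\beta\ \frac1m\sum_i\{Y_i-\hat\mu(x_i)-(A_i-\pi)x_i^T\beta\}^2+2\lambda\|\beta\|_1,$$

where $\lambda=C_\lambda\sqrt{\log p/m}$. The main sample consists of $n$ further patients, with design matrix $X$.

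*Condition 1:* $E(\epsilon\mid x,A)=0$, $E(\epsilon^2\mid x,A)\ge c$, and $E\epsilon^6\le C$.

*Condition 2:* $\hat\mu$ is fixed or independent of both samples, and $\int(\hat\mu-\mu_\pi)^6dP_x\le C$ with probability tending to one.

*Condition 3:* $\|v^Tx\|_{\psi_2}\le C\|v\|$ for all $v$, and $\Sigma=Exx^T\succeq cI$.

*Condition 4:* $m\le n\le p$, $\log^2p=O(m)$, and $k:=s\log p=o(n)$ for an integer $s\ge(n/m)\max(1,\|\beta_0\|_0)$.

When $m\asymp n$, one can take $s$ of the order of the sparsity, as in the introduction. We write $\Theta=\Sigma^{-1}$.

The working baseline need not converge. Uniform convergence could not replace its independence: adding $n^{-1/4}(A_i-\pi)$ to $\hat\mu(x_i)$ changes the residuals exactly as shifting the intercept of $\beta_0$ by $-n^{-1/4}$ does.

**Lemma 2.1.** *Assume Conditions 1–4 and let $C_\lambda$ be a sufficiently large constant. With probability tending to one, $\delta=\beta_0-\hat\beta$ satisfies $\|\delta\|^2\le Ck/n$ and $\|\delta\|_1^2\le Csk/n$.*

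On the main sample, define

$$r_i=\frac{A_i-\pi}{\pi(1-\pi)}\{Y_i-\hat\mu(x_i)-(A_i-\pi)x_i^T\hat\beta\}.$$

The identity $(A-\pi)^2=\pi(1-\pi)+(1-2\pi)(A-\pi)$ gives $r=X\delta+\xi$, where

$$\xi_i=\frac{A_i-\pi}{\pi(1-\pi)}\{\epsilon_i+\mu_\pi(x_i)-\hat\mu(x_i)+(1-2\pi)x_i^T\delta\}.$$

Let $\mathcal F$ be generated by $\hat\mu$, the pilot sample and $X$. Given $\mathcal F$, the $\xi_i$ are independent and centered, with variances $\sigma_i^2\ge c$. Thus a misspecified baseline changes only the distribution of this centered noise.

### 2.2. Unbiased estimation of many contrasts

Let $W$ be an $n\times q$ matrix with rows $w_i^T$, and let $K$ be a symmetric $n\times n$ matrix with zero diagonal. Both will depend only on $X$. Define

$$\hat b=H\hat\beta+\frac{W^Tr}{n},\qquad T(\theta)=n\|\hat b-\theta\|^2-\frac{r^T(WW^T-K)r}{n}.$$

Their errors are governed by

$$B=W^TX/n-H,\qquad L=KX-nWH,$$

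$$Q=X^TKX-nX^TWH-nH^TW^TX+n^2H^TH.$$

Direct expansion gives

$$\sqrt n(\hat b-H\beta_0)=W^T\xi/\sqrt n+\Delta,\qquad \Delta=\sqrt nB\delta, \tag{2}$$

$$nT(H\beta_0)=\xi^TK\xi+2\xi^TL\delta+\delta^TQ\delta, \tag{3}$$

$$n^2B^TB=Q+X^T(WW^T-K)X. \tag{4}$$

The matrix $Q$ is affine in $(W,K)$. Identity (4) therefore lets a convex program control inner products between the columns of $B$. Bounding only the lengths of these columns would lose the cancellation between them.

Choose an integer $1\le t\le n^{2/3}/\log p$. The main case is $t=1$. For an integer $u$, put $\ell_u=u\log p$. Let $\mathcal N_u$ be a union of $1/2$-nets of the unit spheres of all $u$-dimensional coordinate subspaces, with $|\mathcal N_u|\le(5p)^u$. In particular, $\mathcal N_1=\{\pm e_j\}$.

We minimize $\|W\|_F^2$ over $W$, $K$ and $D=\operatorname{diag}(d_i)$, subject to

$$WW^T\preceq K+D,\qquad \sum_i d_i^6\le C_0nq^6, \tag{5}$$

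$$|g^TQg'|\le C_0n\sqrt{\ell_u(\ell_u+q)}\qquad(u\le t;\ g,g'\in\mathcal N_u), \tag{6}$$

and to the convex regularity constraints in Section A.1. This is a semidefinite program of size $p^{O(t)}$. It does not involve $s$.

**Lemma 2.2.** *Assume Conditions 3–4 and let $C_0$ be a sufficiently large constant. For any $1\le q\le p$, the program is feasible with probability tending to one.*

We fix such $C_\lambda$ and $C_0$, and put

$$\ell=\min(s,t)\log p,\qquad \omega_n=\frac{k^2}{n}\sqrt{1+\frac q\ell}.$$

**Lemma 2.3.** *Under Conditions 1–4,*

$$\|\Delta\|^2=O_P(\omega_n+kq/n),\qquad \delta^TQ\delta/n=O_P(\omega_n),\qquad (\xi^TL\delta/n)^2=O_P(\omega_n\sqrt q).$$

The leading terms of $\sqrt n(\hat b-H\beta_0)$ and $T(H\beta_0)$ have conditional variances

$$G_n=\frac1n\sum_i\sigma_i^2w_iw_i^T,\qquad v_n^2=\frac2{n^2}\sum_{i,j}K_{ij}^2\sigma_i^2\sigma_j^2.$$

Define $\hat G$ and $\hat v^2$ by replacing each $\sigma_i^2$ with $r_i^2$.

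**Lemma 2.4.** *Assume Conditions 1–4 and $q\to\infty$. Then $v_n/\sqrt q$ and its reciprocal are $O_P(1)$, $\hat v/v_n\to_P1$, and $\xi^TK\xi/(nv_n)\to_dN(0,1)$.*

These lemmas lead to the main result.

**Theorem 2.5.** *In model (1), suppose that Conditions 1–4 hold and $HH^T=I_q$.*

*(a) Expansion (2) holds with $\operatorname{tr}G_n=O_P(q)$ and $\|\Delta\|^2=O_P(\omega_n+kq/n)$.*

*(b) If $\omega_n\to0$ and $q=o(n^{2/7})$, then*

$$\sup_{\mathcal A\ \mathrm{convex}}\Big|P\{\hat G^{-1/2}\sqrt n(\hat b-H\beta_0)\in\mathcal A\}-P\{N(0,I_q)\in\mathcal A\}\Big|\to0.$$

*(c) If $q\to\infty$ and $\omega_n=o(\sqrt q)$, then $T(H\beta_0)/\hat v\to_dN(0,1)$. Moreover, for any deterministic sequence $\gamma$ with $\|\gamma\|_0\le s$,*

$$T(H\beta_0-H\gamma)=T(H\beta_0)+n\|H\gamma\|^2+o_P(q^{1/4}\sqrt n\|\gamma\|). \tag{7}$$

### 2.3. Some examples for $t$ and $q$

*Example 1: $t=1$.* The program has polynomial size. The sparsity requirements in (b) and (c) become, respectively,

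$$k=o\{\sqrt n\,(1+q/\log p)^{-1/4}\},\qquad k=o\{\sqrt n\,\min(q,\log p)^{1/4}\}.$$

The second allows $q>n$, including $H=I_p$.

*Example 2: larger programs.* For $t\le s$, the term $\log p$ in these two requirements is replaced by $t\log p$. When $t=s$, part (b) holds throughout its range of $q$ under $k=o(\sqrt n)$. The factor $q^{1/4}$ can thus be removed by more computation.

*Example 3: fixed $q$.* When $H\Theta$ is sparse, the estimator has the same limit as that of [13]. For a deterministic function $\mu^*$, put

$$\xi_i^*=\frac{A_i-\pi}{\pi(1-\pi)}\{\epsilon_i+\mu_\pi(x_i)-\mu^*(x_i)\}.$$

**Corollary 2.6.** *Let $q$ be fixed, $t=1$, $k=o(\sqrt n)$, and $\sum_{a,j}|(H\Theta)_{aj}|=o(\sqrt{n/\log p})$. Suppose that $\int(\hat\mu-\mu^*)^2dP_x\to_P0$ and that one of the following holds.*

*(i) Conditions 1–4 hold and $E(\mu^*-\mu_\pi)^6\le C$.*

*(ii) We have $m\le n\le p$, $E(\epsilon\mid x,A)=0$ and $\Sigma\succeq cI$, and $\hat\mu$ is independent of both samples. The variables $\|x\|_\infty$, $\|Hx\|$ and $\|H\Theta x\|$ are bounded by a constant, and $\xi_1^{*2}$ is uniformly integrable. The constraint $\max_i d_i\le C_0$ is added to the program.*

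*Then*

$$\sqrt n(\hat b-H\beta_0)=n^{-1/2}\sum_iH\Theta x_i\xi_i^*+o_P(1).$$

The summands have the covariance $\mathbf G$ of [13]. Case (ii) covers their bounded designs, which need not satisfy Condition 3. Under their sparsity condition, $m/n$ can tend to zero slowly, so reserving the pilot sample has no first-order cost.

### 2.4. Confidence regions and p-values

Under Theorem 2.5(b), the Wald ellipsoid based on $\hat G$ and a $\chi_q^2$ quantile has asymptotically nominal coverage.

Under Theorem 2.5(c), the set $\{\theta:T(\theta)\le z\hat v\}$ has limiting coverage $\Phi(z)$. It is a ball centered at $\hat b$, possibly empty. Its squared radius differs from the realized loss $\|\hat b-H\beta_0\|^2$ by $O_P(\sqrt q/n)$.

The p-value for $H\beta_0=0$ is $1-\Phi\{T(0)/\hat v\}$. If $H$ selects coordinates, take $\gamma=H^TH\beta_0$ in (7). The power then tends to one whenever $n\|H\beta_0\|^2/\sqrt q\to\infty$. This is the detection rate of a chi-squared test based on a direct $N(H\beta_0,I_q/n)$ observation.

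## 3. Limits of Polynomial-Time Inference

The lower bounds use a weak form of the bipartite planted clique conjecture of [5]. Both in the conjecture and below, randomized algorithms may use real arithmetic and sample from explicit univariate densities.

**Conjecture BPC.** *Let $\log N_1\asymp\log N_2$, $\kappa_1=o(\sqrt{N_1})$ and $\kappa_2=o(\sqrt{N_2})$. Consider an $N_1\times N_2$ matrix of independent fair bits, and the same matrix with a uniformly chosen $\kappa_1\times\kappa_2$ submatrix set to one. No polynomial-time test distinguishes them with both error probabilities tending to zero.*

Let $\mathcal G_n$ be the submodel of (1) with $\pi=1/2$ and

$$Y=(A-\tfrac12)(x^T\beta_0+e),\qquad\|\beta_0\|_0\le s.$$

Here $e\sim N(0,\sigma^2)$ is independent of $(x,A)$, with $\sigma^2\in[1/2,1]$. The nonconstant covariates are centered Gaussian, with covariance eigenvalues in $[1/2,2]$. We observe $2n$ patients, and $H$ selects $q$ nonconstant covariates.

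Call an estimator $\tilde b$ *directionally accurate* if, for some constant $C_1$, all large $n$, every law in $\mathcal G_n$ and every unit vector $v$,

$$P\big\{\sqrt n\|\tilde b-H\beta_0\|\le C_1\sqrt q,\ \ \sqrt n|v^T(\tilde b-H\beta_0)|\le C_1\big\}\ge2/3. \tag{8}$$

This is implied by a uniform centered normal approximation over convex sets with covariance bounded in operator norm.

Call a test *sensitive* if, for all large $n$ and throughout $\mathcal G_n$, it rejects with probability at most $1/3$ when $H\beta_0=0$ and at least $2/3$ when $n\|H\beta_0\|^2\ge\sqrt q\log n$.

**Theorem 3.1.** *Let $s=\lceil n^\alpha\rceil$, $q=\lceil n^\zeta\rceil$ and $p=\lceil n^\nu\rceil$, where $\alpha,\zeta\in(0,1)$, $\zeta\le2\alpha$ and $\nu>\max(1,2\alpha+\zeta)$. In our procedure take $t=1$, $m=n$ and $\hat\mu=0$.*

*(a) If $2\alpha+\zeta/2<1$, then $\hat b$ is directionally accurate. If $2\alpha+\zeta/2>1$ and Conjecture BPC holds, no polynomial-time estimator is directionally accurate.*

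*(b) If $2\alpha<1$, the test $T(0)>2\hat v$ is sensitive. If $2\alpha>1$ and Conjecture BPC holds, no polynomial-time test is sensitive.*

## 4. Discussion

In the range of Theorem 3.1, and conditionally on Conjecture BPC, joint de-biasing in polynomial time needs $s^2\sqrt q$ patients, up to factors $n^{o(1)}$. Testing at the chi-squared rate needs $s^2$ patients. The upper bounds are unconditional.

We have not matched logarithmic factors or proved lower bounds for growing $t$. The restriction $q=o(n^{2/7})$ comes from normal approximation and studentization, and we do not claim that it is sharp. The tuning constants depend on the bounds in Conditions 1–3. Their practical choice, numerical performance, and estimated propensity scores are not studied here.

## Appendix A: Appendix

### A.1. Construction of $W$ and $K$

In addition to (5) and (6), we require, for $u\le t$ and $g,g'\in\mathcal N_u$,

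$$\|Lg\|_3\le C_0n^{5/6}\sqrt{\ell_u+q},\qquad \|WHg\|_3\le C_0n^{1/3},\qquad |\langle Hg',Bg\rangle|\le C_0\sqrt{\ell_u/n}. \tag{9}$$

We also require

$$\|K\|_{op}\le C_0\sqrt{n(n+q)},\qquad\sum_{i,j}K_{ij}^4\le C_0n^2q^2,\qquad\sum_{i,j}K_{ij}\langle Hx_i,Hx_j\rangle\ge\frac{n^2q}2, \tag{10}$$

$$\|BH^T\|_{op}\le1/2\quad\text{if }q\le n/\log n. \tag{11}$$

By a Schur complement, the first constraint in (5) is a linear matrix inequality. All the others are linear constraints or norm bounds on affine expressions. We take any measurable minimizer, and set $W=0$, $K=0$ if the program is infeasible. Note that (5) implies $\|w_i\|^2\le d_i$.

To extend the constraints beyond the nets, put $N_u(z)=\|z\|+\|z\|_1/\sqrt u$. Then

$$z\in2N_u(z)\operatorname{conv}(\mathcal N_u)\qquad\text{for all }z\in\mathbb R^p. \tag{12}$$

Indeed, split $z$ into blocks of $u$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $N_u(z)$. The convex hull of a $1/2$-net of a unit sphere contains the ball of radius $1/2$, which gives (12).

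### A.2. A preliminary lemma

Let $w_i^*=H\Theta x_i$, and let $W^*$ have rows $w_i^{*T}$. These vectors are sub-Gaussian, and $Ew_i^*x_i^T=H$. Put

$$V_i(g)=w_i^*x_i^Tg-Hg,\qquad S_I(g)=\sum_{i\in I}V_i(g).$$

**Lemma A.1.** *Assume Condition 3. Let $g,v$ be fixed unit vectors and $I\subset\{1,\dots,n\}$.*

*(i) If $Z\in\mathbb R^n$ has independent coordinates of bounded sub-Gaussian norm, then $\big\|\|Z\|_a\big\|_{L^h}\le C(n^{1/a}+\sqrt h)$ for $a\in\{2,3,4\}$ and $h\ge2$.*

*(ii) If $\Pi$ is a fixed orthogonal projection of rank $f$, then $\big\|\|W^*\Pi\|_{op}\big\|_{L^h}\le C\sqrt{n+f}$ for $2\le h\le2n$. The same holds with $XH^T$ in place of $W^*$.*

*(iii) For $2\le h\le2n$, $\|\langle v,S_I(g)\rangle\|_{L^h}\le C\sqrt{nh}$.*

*(iv) For $2\le h\le n$, $\big\|\|S_I(g)\|\big\|_{L^h}\le C\sqrt{n(q+h)}$.*

*Proof.* Each $|Z_i|$ is stochastically dominated by $C(1+|Z_i'|)$, with $Z_i'$ independent standard normals. The norm $\|\cdot\|_a$ is 1-Lipschitz, so Gaussian concentration gives (i).

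For (ii), bound the operator norm by twice a maximum over a net of $5^f$ points. Apply (i) with $a=2$ and moment $h+f$, at which the maximum costs a factor of at most 5.

Part (iii) is Bernstein's moment inequality for centered sub-exponential variables.

For $q\le n$, part (iv) follows from (iii) by the same net argument with moment $h+q$. For $q>n$, use $\|S_I(g)\|\le\|W^*\|_{op}\|Xg\|+n$, Cauchy–Schwarz, (i) and (ii). ∎

### A.3. Proof of Lemma 2.1

Condition on a $\hat\mu$ satisfying the bound in Condition 2. On the pilot sample, put $z_i=(A_i-\pi)x_i$ and $\tilde\epsilon_i=\epsilon_i+\mu_\pi(x_i)-\hat\mu(x_i)$. Then $Ez_i\tilde\epsilon_i=0$.

Lemma A.1(i) with $h=\log p$, Markov's inequality and $\log^2p=O(m)$ give $\max_j\sum_iz_{ij}^4\le Cm$ with probability tending to one. The sixth-moment bound and the law of large numbers give $\sum_i\tilde\epsilon_i^4\le Cm$ in the same sense. Hence $\max_j\sum_iz_{ij}^2\tilde\epsilon_i^2\le Cm$.

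We use symmetrization [22, Lemma 2.3.7]. If each coordinate of a sum $S$ of independent centered vectors has variance at most $y^2/8$, then $P(\|S\|_\infty>y)\le4P(\|S'\|_\infty>y/4)$, where $S'$ attaches independent random signs to the summands. Hoeffding's inequality for these signs yields

$$\Big\|m^{-1}\sum_iz_i\tilde\epsilon_i\Big\|_\infty\le\lambda/2$$

with probability tending to one.

Put $s_0=\max(1,\|\beta_0\|_0)$ and $\hat\Sigma_z=m^{-1}\sum_iz_iz_i^T$. The Lasso basic inequality gives

$$\|\delta\|_1\le4\sqrt{s_0}\|\delta\|,\qquad\delta^T\hat\Sigma_z\delta\le3\lambda\sqrt{s_0}\|\delta\|.$$

By Bernstein's inequality and a union bound, with probability tending to one,

$$\max_{g,g'\in\mathcal N_{s_0}}|g^T\{\hat\Sigma_z-\pi(1-\pi)\Sigma\}g'|\le C\sqrt{s_0\log p/m}=o(1).$$

Since $N_{s_0}(\delta)\le5\|\delta\|$, (12) gives $\delta^T\hat\Sigma_z\delta\ge c\|\delta\|^2$. Thus $\|\delta\|^2\le Cs_0\lambda^2\le Ck/n$, and the $\ell_1$ bound follows. ∎

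### A.4. Proof of Lemma 2.2

Take $W=W^*$. Let $K$ and $D$ be the off-diagonal and diagonal parts of $c_nW^*W^{*T}$, where $c_n=n/(n-1)$. The matrix inequality in (5) is immediate.

The variables $\|w_1^*\|^2/q$, $\langle w_1^*,w_2^*\rangle/\sqrt q$ and $\langle Hx_1,Hx_2\rangle/\sqrt q$ have bounded moments of each fixed order. Also,

$$E\langle w_1^*,w_2^*\rangle\langle Hx_1,Hx_2\rangle=\|HH^T\|_F^2=q.$$

Averages and order-two U-statistics with bounded second moments have variance $O(1/n)$. Chebyshev's inequality therefore gives the second constraint in (5) and the last two in (10).

For $q\le n$, Lemma A.1(iii) and a net give $\|BH^T\|_{op}=O_P(\sqrt{q/n})$. This proves (11).

For the remaining constraints, let $I$ be a uniformly random subset of the patients, and let $P_I$ be the corresponding coordinate projection. For $i\ne j$, the event $\{i\in I,\ j\notin I\}$ has probability $1/4$. Expansion gives

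$$g^TQg'=c_n\sum_{i\ne j}\langle V_i(g),V_j(g')\rangle=4c_nE_I\langle S_I(g),S_{I^c}(g')\rangle,$$

$$Lg=4c_nE_I[P_IW^*S_{I^c}(g)],\qquad K=4c_nE_I[P_IW^*W^{*T}P_{I^c}].$$

Apply Minkowski's inequality to $E_I$ and condition on the patients outside $I$. For $h=\ell_u\le n^{2/3}$, Lemma A.1 yields

$$\|g^TQg'\|_{L^h}\le Cn\sqrt{h(q+h)},\qquad\big\|\|Lg\|_3\big\|_{L^h}\le Cn^{5/6}\sqrt{q+h}.$$

The same lemma bounds the $L^h$ norms of $\|W^*Hg\|_3$ and $\langle Hg',Bg\rangle$ by $Cn^{1/3}$ and $C\sqrt{h/n}$.

Each of these four variables exceeds $e^5$ times its bound with probability at most $p^{-5u}$. There are at most $p^{4u}$ pairs $(g,g')$. Hence (6) and (9) fail with probability at most $4\sum_{u\ge1}p^{-u}\to0$.

Finally, the row space of $P_{I^c}W^*$ has dimension at most $n$ and is independent of $P_IW^*$. Two applications of Lemma A.1(ii) give $\big\|\|K\|_{op}\big\|_{L^n}\le C\sqrt{n(n+q)}$. Markov's inequality gives the first constraint in (10). ∎

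### A.5. Proof of Lemma 2.3

Put $\tau_i^6=E(\xi_i^6\mid\mathcal F)$, so that $\sigma_i\le\tau_i$. Let $\mathcal E_M\in\mathcal F$ be the event that the program is feasible, the bounds of Lemma 2.1 hold, and

$$\sum_i\tau_i^6\le Mn,\qquad\sum_i(x_i^T\delta)^6\le Mn(k/n)^3,$$

$$\sum_{i\ne j}\langle Hx_i,Hx_j\rangle^2\le Mn^2q,\qquad\|XH^T\|_{op}^2\le M(n+q).$$

Since $\delta$ is independent of $X$, Markov's inequality gives $\lim_{M\to\infty}\liminf_nP(\mathcal E_M)=1$.

In Sections A.5–A.7 we condition on $\mathcal F$ and work on $\mathcal E_M$. All estimates are uniform on this event, with constants that may depend on $M$. Letting $M\to\infty$ afterwards gives the unconditional statements.

Take $u=\min(s,t)$. Since $s/u=k/\ell$, we have $N_u(\delta)^2\le Ck^2/(n\ell)$. By (6) and (12),

$$|\delta^TQ\delta|/n\le C\sqrt{\ell(\ell+q)}\,\frac{k^2}{n\ell}=C\omega_n.$$

By (4), (5) and Hölder's inequality,

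$$\|\Delta\|^2\le\frac1n\delta^TQ\delta+\frac1n\sum_id_i(x_i^T\delta)^2\le C(\omega_n+kq/n). \tag{13}$$

By (9) and (12),

$$\operatorname{Var}(\xi^TL\delta/n)\le n^{-2}\Big(\sum_i\sigma_i^6\Big)^{1/3}\|L\delta\|_3^2\le C(\ell+q)\frac{k^2}{n\ell}\le C\omega_n\sqrt q.$$

The variable $\xi^TL\delta$ is centered, so the last claim follows. ∎

### A.6. Proof of Lemma 2.4

Cauchy–Schwarz and the last constraint in (10) give $\|K\|_F^2\ge cn^2q$. Hence $v_n^2\ge cq$. In the other direction,

$$v_n^2\le\frac2{n^2}\Big(\sum_{i,j}K_{ij}^4\Big)^{1/2}\sum_i\sigma_i^4\le Cq.$$

Let $\Lambda=\operatorname{diag}(\sigma_i)$. For a constant $a$, write $\Lambda K\Lambda=K'+K''$, where $K'$ keeps the entries with $\max(\tau_i,\tau_j)\le a$. Since $\sum_{\tau_i>a}\sigma_i^4\le Mn/a^2$, the same calculation and (10) give

$$\|K''\|_F^2\le Cn^2q/a,\qquad\|K'\|_{op}\le Ca^2\sqrt{n(n+q)}=o(n\sqrt q).$$

Letting $a$ grow after $n$, we record that

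$$\|\Lambda K\Lambda\|_{op}=o(n\sqrt q). \tag{14}$$

We use the following case of [9, Theorem 5.2]. Let $Z$ have independent centered coordinates of variance one and uniformly bounded fourth moments. If $K'$ is symmetric with zero diagonal and $\|K'\|_{op}/\|K'\|_F\to0$, then $Z^TK'Z/(\sqrt2\|K'\|_F)\to_dN(0,1)$.

For large fixed $a$, this applies to $Z_i=\xi_i/\sigma_i$ on the retained indices. The discarded form has variance $2\|K''\|_F^2\le Cn^2v_n^2/a$. Letting $a\to\infty$ proves the normal limit.

For the variance estimator, let $\Gamma_{ij}=K_{ij}^2/(nq)$, so that $\|\Gamma\|_F\le C$. With vectors squared coordinatewise,

$$\frac{\hat v^2-v_n^2}{2q}=\frac1n\{(r^2)^T\Gamma r^2-(\sigma^2)^T\Gamma\sigma^2\}.$$

Both $\|\xi^2\|$ and $\|\sigma^2\|$ are $O_P(\sqrt n)$, and

$$\|r^2-\xi^2\|\le\|X\delta\|_4(2\|\xi\|_4+\|X\delta\|_4)=o_P(\sqrt n).$$

We may therefore replace $r^2$ by $\xi^2$. What remains is $(\xi^2+\sigma^2)^T\Gamma(\xi^2-\sigma^2)/n$. This is $o_P(1)$, because

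$$E\|\Gamma(\xi^2-\sigma^2)\|^2\le\|\Gamma\|_F^2\max_i\tau_i^4\le Cn^{2/3}.\qquad∎$$

### A.7. Proof of Theorem 2.5

*Part (a).* Hölder's inequality gives $\operatorname{tr}G_n\le n^{-1}\sum_i\sigma_i^2d_i\le Cq$. The bias bound is (13).

*Part (b).* For a unit vector $v$, (11) gives $\langle Wv,XH^Tv\rangle\ge n/2$. Hence $\|Wv\|^2\ge cn$ and $G_n\succeq cI$.

Bentkus [3] proved that if independent centered vectors $Z_i\in\mathbb R^q$ have total covariance $I_q$, then their sum is within $Cq^{1/4}\sum_iE\|Z_i\|^3$ of $N(0,I_q)$ on all convex sets. Take $Z_i=G_n^{-1/2}w_i\xi_i/\sqrt n$. Since

$$\sum_i\|w_i\|^4\tau_i^4\le\Big(\sum_id_i^6\Big)^{1/3}\Big(\sum_i\tau_i^6\Big)^{2/3}\le Cnq^2,$$

the error is $O(q^{7/4}/\sqrt n)=o(1)$.

The shift $G_n^{-1/2}\Delta$ is conditionally deterministic. It tends to zero, because $\omega_n\to0$ implies $k=o(\sqrt n)$ and hence $kq/n\to0$. It therefore changes Gaussian probabilities by $o(1)$.

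Next,

$$\hat G-G_n=\frac1n\sum_iw_iw_i^T\{(\xi_i^2-\sigma_i^2)+2\xi_ix_i^T\delta+(x_i^T\delta)^2\}.$$

By Hölder's inequality, each of the two centered sums has expected squared Frobenius norm at most $Cq^2/n$. The third has trace at most $Cqk/n$. Thus $\|\hat G-G_n\|_F=O_P(q/\sqrt n)$.

The inverse square root is Lipschitz on matrices bounded below by $cI$. Consequently,

$$\|(\hat G^{-1/2}-G_n^{-1/2})\sqrt n(\hat b-H\beta_0)\|=O_P(q^{3/2}/\sqrt n)=o_P(q^{-1/4}).$$

Enlarging or shrinking a convex set by distance $a$ changes its standard Gaussian measure by at most $Cq^{1/4}a$ [2]. This proves (b).

*Part (c).* The limit follows from (3) and Lemmas 2.3–2.4. For (7), expand

$$T(H\beta_0-H\gamma)-T(H\beta_0)=n\|H\gamma\|^2+2n\langle H\gamma,B\delta\rangle+2\xi^TWH\gamma.$$

The last two terms are linear in $\gamma$, so take $\|\gamma\|=1$. Then $N_u(\gamma)^2\le4k/\ell$.

We bound the bias term once by (13) and once by (9) and (12). Using $\min(a,b)\le\sqrt{ab}$,

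$$n\langle H\gamma,B\delta\rangle^2\le C\min\Big(\omega_n+\frac{kq}n,\frac{k^3}{n\ell}\Big)\le C\Big(\omega_n+\frac{k^2\sqrt q}{n\sqrt\ell}\Big)=o(\sqrt q).$$

We bound the noise term once by (5), using $\max_i\sigma_i^2d_i\le Cq\sqrt n$, and once by (9) and (12). This gives

$$\frac1n\operatorname{Var}(\xi^TWH\gamma)\le\frac{\|\Lambda K\Lambda\|_{op}}n+C\min\Big(\frac q{\sqrt n},\frac k\ell\Big).$$

The first term is $o(\sqrt q)$ by (14). The minimum is at most $\sqrt q\{k^2/(n\ell^2)\}^{1/4}$, and $k^2/(n\ell^2)\le\omega_n/\sqrt q\to0$. This proves (7). ∎

### A.8. Proof of Corollary 2.6

*Case (i).* With probability tending to one, $W^*$ is feasible and $\max_{i,j}x_{ij}^2\le C\log p$. Applying (4)–(6) to $e_j$ gives

$$\max_j\|Be_j\|\le C\sqrt{\log p/n}.$$

The same bound holds for $B^*=W^{*T}X/n-H$. Also, $\|\Delta\|\le C\sqrt{\log p}\,\|\delta\|_1=o_P(1)$.

Since $\|W\|_F\le\|W^*\|_F$,

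$$\frac1n\|W-W^*\|_F^2\le\frac2n\langle W^*-W,W^*\rangle=2\operatorname{tr}\{(B^*-B)\Theta H^T\}=o_P(1).$$

The empirical twelfth moment of $\|w_i-w_i^*\|$ is bounded. Interpolation and Hölder's inequality give $n^{-1}\sum_i\|w_i-w_i^*\|^2\sigma_i^2=o_P(1)$. They also give $E\{\|w_1^*\|^2(\xi_1-\xi_1^*)^2\mid\hat\mu,\hat\beta\}=o_P(1)$. Replacing $W$ by $W^*$ and then $\xi$ by $\xi^*$ in (2) thus produces centered errors of vanishing variance.

*Case (ii).* In Section A.3, uniform integrability and the $L^2$ convergence of $\hat\mu$ give $\max_j\sum_iz_{ij}^2\tilde\epsilon_i^2\le Cm$ with probability tending to one. Hoeffding's inequality bounds the entries of $\hat\Sigma_z-E\hat\Sigma_z$ by $C\sqrt{\log p/m}$. Since $s_0\sqrt{\log p/m}\to0$, the conclusion of Lemma 2.1 still holds.

Hoeffding's inequality also gives $\max_j\|\sum_iV_i(e_j)\|\le C\sqrt{n\log p}$. Together with boundedness, this verifies (5), (6), (9), the added constraint and the upper bounds in (10) for the choice in Section A.4. The remaining constraints follow from the law of large numbers.

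The bounds on $\Delta$ and $W-W^*$ now follow as in case (i). The weights are bounded, so $\xi$ may be replaced by $\xi^*$. Finally, uniform integrability gives

$$n^{-1}\sum_i\|w_i-w_i^*\|^2E(\xi_i^{*2}\mid x_i)=o_P(1).\qquad∎$$

### A.9. Proof of Theorem 3.1

*Upper bounds.* In $\mathcal G_n$ we have $\mu_\pi=0$, Conditions 1–4 hold, and $\xi_i\sim N(0,\sigma^2)$.

Suppose $2\alpha+\zeta/2<1$. Since $\zeta\le2\alpha$, we have $\alpha+\zeta<1$ and $\zeta<2/3$. Thus $\|\Delta\|=o_P(1)$. By (5) and (10),

$$\|G_n\|_{op}\le C\{\sqrt{n(n+q)}+n^{1/6}q\}/n\le C.$$

Chebyshev's inequality gives (8). If $2\alpha<1$, sensitivity follows from Theorem 2.5(c) as in Section 2.4.

*Lower bounds.* The class $\mathcal G_n$ increases with $s$. We may replace $\alpha$ by $\min(\alpha,1-\zeta/2)$, which preserves the hypotheses because $\zeta<1$. Hence assume $s\sqrt q=O(n)$.

Put $p'=p-q-1$ and $R=\lceil q\log^2n\rceil$. Consider Conjecture BPC with

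$$N_1=q+1,\qquad N_2=Rp',\qquad\kappa_1=\lfloor\sqrt q/\log n\rfloor,\qquad\kappa_2=\lfloor Rs/3\rfloor.$$

These parameters are admissible because $Rs^2/p\to0$. Split the columns into $R$ blocks of size $p'$. In the planted case, a hypergeometric Chernoff bound shows that, with probability tending to one, every block has between $s/4$ and $s/2$ planted columns. We condition on such planted sets.

*Step 1: Gaussian entries.* Let $\eta=1/(2\log n)$. Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $N(\eta,1)$ conditioned on $[-\log n,\log n]$. For large $n$, $f_1\le2f_0$.

Replace each one by a draw from $f_1$ and each zero by a draw from $2f_0-f_1$. A fair bit then has density $f_0$, and a planted bit has density $f_1$. There are polynomially many entries, so removing the truncation costs $o(1)$ in total variation.

We may thus regard the blocks as independent matrices

$$Z=\eta\mathbf 1_I\mathbf 1_J^T+\text{standard Gaussian noise}.$$

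The planted row set $I$ is common to all blocks, and $J$ is the planted column set of the block. In the unplanted case the first term is absent.

*Step 2: from a block to a trial.* Guess a row and move it to the first position. We run the procedure for all $q+1$ guesses.

For each block, draw a standard Gaussian $2n\times(q+1)$ matrix $U=[y,X_1]$ and an independent standard Gaussian $2n\times p'$ matrix $Z'$. With $c_*=1/(3\sqrt{2n})$, set

$$X_2=c_*UZ+(I_{2n}-c_*^2UU^T)^{1/2}Z'.$$

The square root exists except with probability at most $e^{-n}$, which is negligible over all blocks and guesses. Given $U$, the matrix $X_2$ equals $c_*\eta U\mathbf 1_I\mathbf 1_J^T$ plus independent standard Gaussian noise.

Use the design $[\mathbf 1,X_1,X_2]$, with $H$ selecting the columns of $X_1$. Draw fair treatments and put $Y_i=(A_i-1/2)y_i$. In the unplanted case, this gives $R$ independent trials with $\beta_0=0$, identity covariance and $\sigma=1$.

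Now suppose that the guessed row is planted. Let $v$ be the normalized indicator of the other planted rows, and let $g=\mathbf 1_J/\sqrt{|J|}$. Put $a=c_*\eta\sqrt{|J|}$ and $\rho=a\sqrt{\kappa_1-1}$. The patients are independent, and each satisfies

$$x_{(2)}=(ay+\rho v^Tx_{(1)})g+z,$$

where $y$, $x_{(1)}$ and $z$ are independent standard Gaussians. Gaussian conditioning gives

$$E(y\mid x)=\frac a{1+a^2}(g^Tx_{(2)}-\rho v^Tx_{(1)}),\qquad\operatorname{Var}(y\mid x)=\frac1{1+a^2}.$$

Both $a$ and $\rho$ tend to zero, so the covariance tends to the identity in operator norm. The sparsity is at most $|J|+\kappa_1\le s$. Thus the law belongs to $\mathcal G_n$. Moreover, $H\beta_0$ is a multiple of the same vector $v$ in every trial, and

$$h:=n\|H\beta_0\|^2\asymp\frac{s^2\sqrt q}{n\log^5n}. \tag{15}$$

*Step 3: a sensitive test detects the planted set.* If $2\alpha>1$, then (15) eventually exceeds $\sqrt q\log n$. Declare a planted set if, for some guess, the test rejects in more than half of the trials. By Hoeffding's inequality, both errors are at most $(q+1)e^{-R/18}+o(1)$. This contradicts Conjecture BPC and proves (b).

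*Step 4: a directionally accurate estimator detects the planted set.* If $2\alpha+\zeta/2>1$, then $h\to\infty$.

In each trial, apply an independent uniform signed permutation $O$ to the $q$ selected covariates, and compute $\tilde b$ from the transformed data. Let $S$ be the radial projection of $\sqrt nO^T\tilde b$ onto the ball of radius $2C_1\sqrt q$. This gives independent vectors $S_1,\dots,S_R$. Declare a planted set if, for some guess,

$$\lambda_{\max}\Big(\sum_{j=1}^RS_jS_j^T\Big)\ge24C_1^2R. \tag{16}$$

In the unplanted case, the transformed data are independent of $O$. Hence $ESS^T=(E\|S\|^2/q)I_q\preceq4C_1^2I_q$.

We use the following consequence of the matrix Chernoff inequality [19, Theorem 1.1]. Let independent positive semidefinite $q\times q$ matrices have norm at most $b$, and let their sum have expectation of norm at most $b'$. Then the norm of the sum is at least $6b'$ with probability at most $q2^{-6b'/b}$. The probability of (16) for some guess is therefore at most $(q+1)q2^{-6R/q}\to0$.

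In the planted case with a correct guess, the transformed law is still in $\mathcal G_n$. Apply (8) in direction $Ov$. With probability at least $2/3$,

$$|v^TS|\ge(\sqrt h-C_1)\min\Big\{1,\frac{2C_1\sqrt q}{\sqrt h+C_1\sqrt q}\Big\}.$$

The right side tends to infinity, uniformly over the trials. With probability tending to one, this inequality holds in at least half of them. Evaluating the quadratic form at $v$ then gives (16).

The whole procedure runs in polynomial time, and both errors tend to zero. This contradicts Conjecture BPC and proves (a). ∎
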